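# Optimal Convergence Rates in Logarithmic SINR Maximization: A Sharp Interference Threshold and the Limits of the Nonlinear Perron-Frobenius Framework

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast the weighted sum logarithmic SINR maximization can be solved under weighted power constraints, when the cross gains are accessed through forward and reverse measurements. Suppose that the interference-to-noise ratio is at most $\eta$ for all feasible powers, and that the constraints split the users into cells in which each user holds at least a $1/m$ share of the weight. For deterministic algorithms, we determine the best bound on the worst user's decibel error after $k$ rounds that holds for all network sizes. With $\kappa=\frac{1+\sqrt m}{2}\cdot\frac{\eta}{1+\eta}$, it is $\Theta(\kappa^k)$ if $\kappa<1$, $\Theta(1/k)$ if $\kappa=1$, and $\Theta(1)$ if $\kappa>1$. A tuning-free pricing algorithm attains all three. If $\kappa>1$, reaching a small fixed error with up to $L$ equally weighted users takes $\Theta(\log L)$ rounds in the worst case. In that regime, Perron-Frobenius iterations whose updates have bounded elasticity in the gains need $L^{\Omega(1)}$ steps.**

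***Index Terms*—Network utility maximization, power control, lower bounds, nonlinear Perron-Frobenius theory.**

## I. Introduction

Fixed-point algorithms are attractive for wireless power control because they need no step size. Their analysis usually rests on standard interference functions [1] or on the nonlinear Perron-Frobenius theory [2], [3]. These tools control the relative error of every user at once, and they often give contraction ratios that do not involve the number of users. It is natural to ask which power constraints allow such a guarantee, and what the best ratio is.

Zheng and Tan [4] applied this approach to utility maximization under general weighted power constraints. Following Kelly [5], they obtained the weighted sum logarithmic SINR maximization as a network subproblem, and proposed a fixed-point algorithm that absorbs the constraints into a matrix built from the dual variables. Their convergence argument holds that matrix at its optimal value and gives no explicit rate. The algorithm itself updates the matrix, and it can stall at a suboptimal point (cf. Section VI).

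Convergence rates of given fixed-point iterations were studied in [6], [7]. Algorithms based on interference prices were developed in [8], [9], and the algorithm analyzed here is of that known type. On the other hand, lower bounds against all algorithms are classical in convex optimization [10], and were recently obtained for linear systems accessed by matrix-vector products [11]. To our knowledge, none of these works determines the best possible rate for this problem or its dependence on the power constraints.

Our contributions are as follows. They assume that the interference-to-noise ratio (INR) is at most $\eta$ on the feasible set.

- For arbitrary weighted power constraints, we prove that simultaneous interference pricing converges globally with ratio $\eta/(1+\eta)$ in a mean-square sense.
- For cells of at most $m$ equally weighted users, we find the minimax worst-user error of deterministic measurement-based algorithms, up to constants depending on $m$ and $\eta$. A geometric bound independent of the network size exists **if and only if $\eta(\sqrt m-1)<2$**. Below this threshold, no use of memory or centralized computation improves on the ratio of the pricing algorithm.
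- Above the threshold, we show that gain perturbations of relative size $L^{-\Omega(1)}$ can change an optimal power by a constant factor. Hence Perron-Frobenius iterations of bounded elasticity need exponentially more steps than the pricing algorithm in the worst case.

The lower bounds use the resisting oracle of [10], vertex rounding as in [12], and the principle that a stable algorithm cannot converge quickly [13]. Sensitivity in network optimization, and its analogy with Dobrushin's theory, is studied in [14]. The new ingredient is a family of networks in which every layer of cells amplifies a perturbation by nearly the largest possible factor.

Sections II and III give the model and the problem. Section IV analyzes the pricing algorithm, and Section V presents the lower bounds. Section VI gives examples, and Section VII concludes. The proofs are in the Appendix.

Vectors and matrices are boldfaced, and inequalities between them are entrywise. For positive vectors, Thompson's metric is $d(\mathbf p,\mathbf p')=\max_l|\log(p_l/p_l')|$, which is proportional to the largest decibel difference. Hilbert's metric is $d_H(\mathbf p,\mathbf p')=\max_l\log(p_l/p_l')-\min_l\log(p_l/p_l')$. Unless stated otherwise, constants in $O,\Omega,\Theta$ depend only on $m$ and $\eta$.

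## II. System Model

There are $L$ users with powers $\mathbf p$, weights $\mathbf w>\mathbf 0$ and normalized noise $\mathbf v>\mathbf 0$. The normalized cross-gain matrix $\mathbf F\ge\mathbf 0$ has zero diagonal. As in [4],
$$I_l(\mathbf p)=(\mathbf{Fp}+\mathbf v)_l,\qquad \mathsf{SINR}_l(\mathbf p)=p_l/I_l(\mathbf p).$$
The feasible set is $\mathcal P=\{\mathbf p\ge\mathbf 0:\mathbf a_i^\top\mathbf p\le\bar p_i\text{ for all }i\}$. Here $\mathbf a_i\ge\mathbf 0$, $\bar p_i>0$, and every user appears in one of the finitely many constraints. The *cells* form the finest partition of the users such that each $\mathbf a_i$ is supported in one cell.

For an integer $m\ge1$ and $\eta>0$, let $\mathcal N(m,\eta)$ be the class of networks, of any size, that satisfy the following assumption.

*Assumption 1:* 1) $(\mathbf{Fp})_l\le\eta v_l$ for all $l$ and all $\mathbf p\in\mathcal P$. 2) $\sum_{j\in S}w_j\le m w_l$ for every cell $S$ and every $l\in S$.

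With equal weights, the second condition says that a cell has at most $m$ users. Individual power constraints give $m=1$ for any weights. We write
$$\theta=\frac{\eta}{1+\eta},\qquad C=\frac{1+\sqrt m}{2},\qquad\kappa=C\theta .$$
Note that $\kappa<1$ if and only if $\eta(\sqrt m-1)<2$.

## III. Problem Formulation

We study the network subproblem of [4]:
$$\text{maximize }\ \sum_{l=1}^L w_l\log\mathsf{SINR}_l(\mathbf p)\quad\text{subject to }\ \mathbf p\in\mathcal P. \tag{1}$$
Its optimal solution is denoted by $\mathbf p^\star$.

An algorithm knows all the data except $\mathbf F$. A *measurement* returns $\mathbf{Fy}$ or $\mathbf F^\top\mathbf y$ exactly, where the algorithm chooses the direction and the real vector $\mathbf y$. These model a transmission in the network and in its reciprocal network. A *round* consists of two successive measurements. The algorithm may be adaptive and centralized, with unlimited memory and computation. After $k\ge1$ rounds it outputs a positive vector $\hat{\mathbf p}$. The minimax error is
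$$E_k(m,\eta)=\inf_{\text{deterministic algorithms}}\ \sup_{\mathcal N(m,\eta)}d(\hat{\mathbf p},\mathbf p^\star).$$

## IV. A Tuning-Free Pricing Algorithm

Define the interference prices and the response to them by
$$q_l(\mathbf p)=\sum_j\frac{w_jF_{jl}}{I_j(\mathbf p)},\qquad \Pi(\mathbf q)=\arg\max_{\mathbf p\in\mathcal P}\sum_l(w_l\log p_l-q_lp_l),$$
and let $\mathcal T(\mathbf p)=\Pi(\mathbf q(\mathbf p))$.

---

*Algorithm 1 (Simultaneous Interference Pricing):* Start from any positive $\mathbf p(0)\in\mathcal P$.

1) Obtain $I_j(\mathbf p(k))$ for all $j$ by a forward measurement.
2) Obtain $\mathbf q(\mathbf p(k))$ by a reverse measurement.
3) Set $\mathbf p(k+1)=\Pi(\mathbf q(\mathbf p(k)))$.

---

Step 3 separates over the cells. In a cell with one constraint $\mathbf a^\top\mathbf p\le\bar p$, it gives $p_l=w_l/(q_l+\lambda a_l)$ with the smallest feasible $\lambda\ge0$.

The analysis uses the divergence
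$$X(\mathbf p,\mathbf p')=\sum_lw_l\frac{(p_l-p_l')^2}{p_lp_l'}=\sum_l4w_l\sinh^2\Big(\frac12\log\frac{p_l}{p'_l}\Big)\ge\sum_lw_l\log^2\frac{p_l}{p_l'}. \tag{2}$$

*Lemma 1:* Under Assumption 1, let $\mathbf q,\mathbf q'\ge\mathbf 0$, $\mathbf p=\Pi(\mathbf q)$ and $\mathbf p'=\Pi(\mathbf q')$. Then $q_lp_l\le w_l$ for all $l$, and
$$X(\mathbf p,\mathbf p')\le(\mathbf q'-\mathbf q)^\top(\mathbf p-\mathbf p'). \tag{3}$$
If $e^{-\tau}\mathbf q\le\mathbf q'\le e^\tau\mathbf q$ with $\tau\ge0$, then $d(\mathbf p,\mathbf p')\le C\tau$ and $X(\mathbf p,\mathbf p')\le4\sinh^2(\tau/2)\sum_lw_l$.

The bound $C\tau$ is a nonlinear analogue of the known fact that an orthogonal projection on $\mathbb R^m$ has $\ell_\infty$ operator norm at most $(1+\sqrt m)/2$.

*Theorem 1:* For a network in $\mathcal N(m,\eta)$, the solution $\mathbf p^\star$ is unique and is the only fixed point of $\mathcal T$. For all positive $\mathbf p,\mathbf p'\in\mathcal P$,
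$$X(\mathcal T(\mathbf p),\mathbf p^\star)\le\theta^2X(\mathbf p,\mathbf p^\star), \tag{4}$$
$$d(\mathcal T(\mathbf p),\mathcal T(\mathbf p'))\le-C\log\big(1-\theta+\theta e^{-d(\mathbf p,\mathbf p')}\big)\le\kappa\,d(\mathbf p,\mathbf p'). \tag{5}$$
Moreover, with $W=\sum_lw_l/\min_lw_l$, Algorithm 1 satisfies
$$d(\mathbf p(k),\mathbf p^\star)\le\sqrt{(1+\eta)W}\;\theta^k,\qquad k\ge1. \tag{6}$$

Every network belongs to some $\mathcal N(m,\eta)$, so Algorithm 1 always converges geometrically. However, $W\ge L$, so (6) grows with the network. Section V determines when this growth is unavoidable. It uses the following stability estimate.

*Lemma 2:* Consider two networks in $\mathcal N(m,\eta)$ with $\mathbf w=\mathbf v=\mathbf 1$, the same $\mathcal P\subseteq[0,b]^L$, and gains $\mathbf F,\mathbf F'$. Their optimal solutions $\mathbf p,\mathbf p'$ satisfy
$$X(\mathbf p,\mathbf p')\le(1+\eta)(2+\eta)\,b\sum_{j,l}|F_{jl}-F'_{jl}|.$$

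## V. Lower Bounds and Optimal Rates

### A. Amplifying Networks

Throughout the construction, $\mathbf w=\mathbf v=\mathbf 1$. An *amplifying cell* has a *leader*, numbered $0$, and $m-1$ other users. Its constraints are
$$p_0\le1,\qquad(\sqrt m-1)p_0+\sum_{i=1}^{m-1}p_i\le m+\sqrt m-2, \tag{7}$$
where the second is omitted if $m=1$.

Given a small $\delta_t>0$, let $z_t=\delta_t/(2C)$. We define two states of the cell, with powers $x^\pm_{t,i}$ and prices $\pi^\pm_{t,i}$. In state $+$, all powers and prices equal one. In state $-$,
$$\begin{aligned}x^-_{t,0}&=1-\delta_t,&\pi^-_{t,0}&=\frac1{1-\delta_t}-(\sqrt m-1)z_t,\\ x^-_{t,i}&=1+z_t,&\pi^-_{t,i}&=\frac1{1+z_t}-z_t\qquad(i\ge1).\end{aligned}$$
Both states meet the second constraint in (7) with equality. They satisfy the optimality conditions of $\Pi$ with multipliers $0$ and $z_t$, respectively, on that constraint, and multiplier zero on the first. Furthermore,
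$$|\pi^+_{t,i}-\pi^-_{t,i}|=\delta_t/C+O(\delta_t^2)\quad\text{for all }i. \tag{8}$$
Thus the leader's power moves about $C$ times as much as any price.

We now chain these cells. Fix an integer $H\ge1$, an even $n\ge2$, a reciprocal of an integer $\varepsilon$, and $\delta_0,\dots,\delta_H$. Layer $j\in\{0,\dots,2H\}$ has $N_j=n\varepsilon^{j-2H}$ cells.

- The cells of layer $0$ are single users with $p\le1$, called *sources*. They count as leaders, and we set $x^+_{0,0}=1$ and $x^-_{0,0}=1-\delta_0$.
- The cells of the odd layers are single users with $p\le1$, called *listeners*.
- The cells of layers $2,4,\dots,2H$ are amplifying cells.

The cells of layer $j$ carry *labels* $\boldsymbol\sigma_j\in[-1,1]^{N_j}$ that sum to zero. The labels of layer $0$ are always $\pm1$.

Only listeners receive interference. A listener $u$ in layer $2t-1$ has gain
$$\frac{\alpha_t+\alpha_t'\,\sigma_{2t-1}(u)\,\sigma_{2t-2}(c)}{N_{2t-2}} \tag{9}$$
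from the leader of cell $c$ in layer $2t-2$. For $t=1$, this gain is further multiplied by $x_{0,0}^{\sigma_0(c)}$. The same listener has gain
$$\frac{\beta_{t,i}+\beta_{t,i}'\,\sigma_{2t-1}(u)\,\sigma_{2t}(c)}{N_{2t-1}} \tag{10}$$
from user $i$ of cell $c$ in layer $2t$. All other gains are zero.

*Lemma 3:* There are $K>0$ and $\bar\delta\in(0,1/2]$, depending only on $m$ and $\eta$, with the following property. Suppose that $\varepsilon,\delta_0,\dots,\delta_H\in(0,\bar\delta]$ and
$$\delta_t\le\big(\kappa-K(\delta_{t-1}+\varepsilon)\big)\delta_{t-1},\qquad t=1,\dots,H. \tag{11}$$
Then there are coefficients $|\alpha_t'|\le\alpha_t\le\eta$ and $|\beta'_{t,i}|\le\beta_{t,i}\le2(1+\eta)$, independent of $n$ and of the labels, such that:

1) For all labels, the network belongs to $\mathcal N(m,\eta)$.
2) If all labels are $\pm1$, then sources and listeners have optimal power $1$, and user $i$ of a cell with label $s$ in layer $2t\ge2$ has optimal power $x^s_{t,i}$.

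### B. The Minimax Rate

An adversary can choose the labels so that each measurement uncovers only one more layer. This gives our main result.

*Theorem 2:* For every integer $m\ge1$ and every $\eta>0$,
$$E_k(m,\eta)=\begin{cases}\Theta(\kappa^k),&\eta(\sqrt m-1)<2,\\ \Theta(1/k),&\eta(\sqrt m-1)=2,\\ \Theta(1),&\eta(\sqrt m-1)>2.\end{cases}$$
Algorithm 1 attains the upper bounds, and the lower bounds hold with $\mathbf w=\mathbf v=\mathbf 1$.

In the third case, fix any sufficiently small $\xi>0$. The optimal number of rounds for a deterministic algorithm to guarantee error at most $\xi$, on all equal-weight networks in $\mathcal N(m,\eta)$ with at most $L$ users, is $\Theta(\log L)$ as $L\to\infty$.

In particular, under individual power constraints, the optimal size-independent ratio is exactly $\eta/(1+\eta)$.

### C. Limits of Perron-Frobenius Iterations

The same threshold governs the sensitivity of the optimal powers. Call two networks *$\tau$-close* if they share $\mathbf w,\mathbf v,\mathcal P$ and their gains satisfy $e^{-\tau}\mathbf F\le\mathbf F'\le e^\tau\mathbf F$.

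*Theorem 3:* If $\kappa<1$, the optimal solutions of two $\tau$-close networks in $\mathcal N(m,\eta)$ are within distance $2C\tau/(1-\kappa)$ in $d$.

If $\kappa>1$, there are $c,\xi>0$, depending only on $m$ and $\eta$, with the following property. For all large $L$, the class $\mathcal N(m,\eta)$ contains two $L^{-c}$-close equal-weight networks with at most $L$ users whose optimal solutions are at distance at least $\xi$.

*Definition 1:* A *Perron-Frobenius iteration of elasticity $\Lambda>0$* has the form $\mathbf s(k+1)=\Psi_k(\mathbf s(k),\mathbf F)$. It acts on a set of positive vectors that contain the powers and any number of auxiliary variables. This set and $\mathbf s(0)$ do not depend on $\mathbf F$, while the dependence on $\mathbf w,\mathbf v,\mathcal P$ is arbitrary. We require the following.

1) The maps $\Psi_k(\cdot,\mathbf F)$ are all nonexpansive in $d$, or all nonexpansive in $d_H$.
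2) For $\tau$-close networks, $d(\Psi_k(\mathbf s,\mathbf F),\Psi_k(\mathbf s,\mathbf F'))\le\Lambda\tau$.

The output is the power part $\mathbf p$ of the state, divided by $\max_i\mathbf a_i^\top\mathbf p/\bar p_i$. This normalization is optional in the case of $d$.

The first condition covers monotone maps that are homogeneous of degree one, standard interference functions, and the normalized concave maps of [2]. A restriction like the second is necessary, since the constant map $\mathbf s\mapsto\mathbf p^\star$ is nonexpansive. The update in [4, Eq. (22)] has $\Lambda=2$ whenever its nonnegative dual weights are chosen independently of $\mathbf F$ and of the iterate. Algorithm 1 satisfies the definition with $\Lambda=2C$ when $\kappa\le1$.

*Corollary 1:* Let $\kappa>1$. For every $k\le\xi L^c/(4\Lambda)$, a Perron-Frobenius iteration of elasticity $\Lambda$ has error at least $\xi/4$ after $k$ steps on one of the two networks in Theorem 3.

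By (6), Algorithm 1 reaches any fixed error on the same networks in $O(\log L)$ rounds.

*Remark 1:* The zero cross gains are inessential. Replace $\mathbf F$ by $(1-\zeta)\mathbf F+\zeta\mathbf F_+$, where $\mathbf F_+$ is a known matrix that has positive off-diagonal entries and obeys the INR bound. The measurements carry the same information, and $\tau$-closeness is preserved. By Lemma 2, the optimal solution moves arbitrarily little as $\zeta\to0$.

*Remark 2:* For $m\ge2$, deleting $p_0\le1$ from (7) preserves the second part of Lemma 3 and enlarges $\mathcal P$ by a factor of at most $\sqrt m+2$. Hence the lower bounds stated for $\kappa>1$ also hold with a single budget per cell, provided that $\eta>2(\sqrt m+2)/(\sqrt m-1)$.

## VI. Numerical Examples

The table lists the threshold $2/(\sqrt m-1)$ and the value of $\kappa$ at an INR of 0 dB.

| Users per cell $m$ | 1 | 2 | 4 | 9 | 16 | 25 |
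|---|---|---|---|---|---|---|
| Threshold INR (dB) | $\infty$ | 6.8 | 3.0 | 0 | −1.8 | −3.0 |
| $\kappa$ at $\eta=1$ | 0.50 | 0.60 | 0.75 | 1 | 1.25 | 1.50 |

Next, take two users with $F_{12}=F_{21}=1$, $\mathbf v=\mathbf 1$, $\mathbf w=(1,4)^\top$ and $\mathbf p\le\mathbf 1$. Then $\mathbf p^\star=(1/3,1)^\top$. Starting from $\mathbf p(0)=\mathbf 1$, Algorithm 2 of [4] computes
$$\boldsymbol\lambda=\begin{pmatrix}-1\\7/2\end{pmatrix},\qquad\mathbf B=\frac15\begin{pmatrix}-2&12\\3&7\end{pmatrix},\qquad\mathbf p(1)=\mathbf 1.$$
It never moves, so [4, Corollary 1] does not hold for every initial point. From the same point, Algorithm 1 keeps $p_2=1$ and iterates $p_1\leftarrow(1+p_1)/4$. This gives $1,\frac12,\frac38,\frac{11}{32},\dots$, which tends to $\frac13$.

## VII. Conclusion

For logarithmic SINR maximization under Assumption 1, we determined the best size-independent worst-user guarantee of deterministic measurement-based algorithms. It is geometric exactly when $\eta(\sqrt m-1)<2$. Above this threshold, tuning-free geometric convergence is still available on each network, but Perron-Frobenius iterations of bounded elasticity need polynomially many steps in the worst case. The hard networks for $k$ rounds have at least exponentially many users in $k$, so faster convergence on small networks is not excluded. Randomized algorithms, and the inverse SINR and reliability objectives of [4], are left open.

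## Appendix

### A. Proof of Lemma 1

The optimality conditions of $\Pi$ give $w_l/p_l-q_l=\sum_i\lambda_i(\mathbf a_i)_l\ge0$, so $q_lp_l\le w_l$. Since $\mathcal P$ is a product over the cells, each cell $S$ satisfies
$$\sum_{l\in S}(w_l/p_l-q_l)(p_l'-p_l)\le0.$$
Add the same inequality with the two solutions exchanged. With $u_l=|p_l-p_l'|/\sqrt{p_lp_l'}$, we get
$$\sum_{l\in S}w_lu_l^2\le\sum_{l\in S}(q_l'-q_l)(p_l-p_l').$$
Summing over the cells gives (3).

Let $g=2\sinh(\tau/2)$. Then $|q_l'-q_l|\le g\sqrt{q_lq_l'}$ and $\sqrt{q_lp_lq_l'p_l'}\le w_l$. Therefore
$$\sum_{l\in S}w_lu_l^2\le g\sum_{l\in S}w_lu_l .$$
The Cauchy-Schwarz inequality now gives $X\le g^2\sum_lw_l$. Completing the square instead gives
$$\sum_{l\in S}w_l(u_l-g/2)^2\le\frac{g^2}4\sum_{l\in S}w_l .$$
By Assumption 1, $u_l\le(1+\sqrt m)g/2=Cg$. Since $C\ge1$, convexity gives $Cg\le2\sinh(C\tau/2)$. As $u_l=2\sinh(\frac12|\log(p_l/p_l')|)$, we obtain $d(\mathbf p,\mathbf p')\le C\tau$. ∎

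### B. Proof of Theorem 1

The set $\mathcal P$ is compact, and the objective of (1) tends to $-\infty$ when a power tends to zero. Hence a positive maximizer $\mathbf p^\star$ exists. The gradient of the objective has entries $w_l/p_l-q_l(\mathbf p)$, so the first-order condition on $\mathcal P$ says that every maximizer is a fixed point of $\mathcal T$.

Let $\mathbf y,\mathbf z\in\mathcal P$ be positive and let $\mathbf h\in\mathbb R^L$. By the Cauchy-Schwarz inequality and $(\mathbf{Fy})_j\le\theta I_j(\mathbf y)$,
$$(\mathbf{Fh})_j^2\le\theta I_j(\mathbf y)\sum_lF_{jl}h_l^2/y_l .$$
Since $q_l(\mathbf z)\mathcal T_l(\mathbf z)\le w_l$, it follows that
$$\sum_j\frac{w_j(\mathbf{Fh})_j^2}{I_j(\mathbf y)I_j(\mathbf z)}\le\theta\sum_l\frac{q_l(\mathbf z)h_l^2}{y_l}\le\theta\sum_l\frac{w_lh_l^2}{y_l\,\mathcal T_l(\mathbf z)}. \tag{12}$$

Write $\mathbf p^+=\mathcal T(\mathbf p)$. By (3),
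$$X(\mathbf p^+,\mathbf p^\star)\le\sum_j\frac{w_j\,(\mathbf F(\mathbf p-\mathbf p^\star))_j\,(\mathbf F(\mathbf p^+-\mathbf p^\star))_j}{I_j(\mathbf p)I_j(\mathbf p^\star)}.$$
Apply the Cauchy-Schwarz inequality. Bound the first factor by (12) with $(\mathbf y,\mathbf z)=(\mathbf p,\mathbf p^\star)$, and the second by (12) with $(\mathbf y,\mathbf z)=(\mathbf p^\star,\mathbf p)$. This yields
$$X(\mathbf p^+,\mathbf p^\star)\le\theta\sqrt{X(\mathbf p,\mathbf p^\star)\,X(\mathbf p^+,\mathbf p^\star)},$$
which proves (4). It also proves that the fixed point, and hence the maximizer, is unique.

If $d(\mathbf p,\mathbf p')=D$, then
$$I_j(\mathbf p')\ge v_j+e^{-D}(\mathbf{Fp})_j\ge(1-\theta+\theta e^{-D})I_j(\mathbf p),$$
and the same holds with $\mathbf p,\mathbf p'$ exchanged. Thus Lemma 1 applies to their prices with $\tau=f(D)$, where
$$f(D)=-\log(1-\theta+\theta e^{-D})\le\min\{\theta D,\log(1+\eta)\}.$$
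This proves (5). Lemma 1 with $\tau=\log(1+\eta)$ also gives $X(\mathbf p(1),\mathbf p^\star)\le\theta^2(1+\eta)\sum_lw_l$. Together with (4) and (2), this proves (6). ∎

### C. Proof of Lemma 2

Let $I'$ and $\mathbf q'$ denote the interference and price functions of $\mathbf F'$. By (3),
$$X(\mathbf p,\mathbf p')\le(\mathbf q(\mathbf p')-\mathbf q(\mathbf p))^\top(\mathbf p-\mathbf p')+(\mathbf q'(\mathbf p')-\mathbf q(\mathbf p'))^\top(\mathbf p-\mathbf p').$$
The first term is at most $\theta X(\mathbf p,\mathbf p')$, by (12) with $\mathbf h=\mathbf p-\mathbf p'$ and $(\mathbf y,\mathbf z)=(\mathbf p',\mathbf p)$. The second term equals
$$\sum_j\left(\frac{I_j'(\mathbf p)}{I_j'(\mathbf p')}-\frac{I_j(\mathbf p)}{I_j(\mathbf p')}\right).$$
On $\mathcal P$, both $I_j$ and $I_j'$ lie in $[1,1+\eta]$, and they differ by at most $b\sum_l|F_{jl}-F'_{jl}|$. So the $j$th summand is at most $(2+\eta)b\sum_l|F_{jl}-F'_{jl}|$. The claim follows from $1/(1-\theta)=1+\eta$. ∎

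### D. Proof of Lemma 3

*Pairs.* For a pair $y=(y^+,y^-)$, let $\bar y=(y^++y^-)/2$ and $\tilde y=(y^+-y^-)/2$. Define the pair $M_{a,a'}y$ by
$$(M_{a,a'}y)^\pm=a\bar y\pm a'\tilde y.$$
For a zero-sum sign vector $\boldsymbol\sigma$ and a sign $s$, the average of $(a+a's\sigma(c))y^{\sigma(c)}$ over $c$ equals $(M_{a,a'}y)^s$. If $|a'|\le a$ and $y\ge0$, the entries of $M_{a,a'}y$ lie in $[0,a\max y]$ and differ by at most $a|y^+-y^-|$.

For a positive pair, let $\operatorname{sp}(y)=|\log(y^+/y^-)|$, so that $|\tilde y|/\bar y=\tanh(\operatorname{sp}(y)/2)$. This identity gives the following fact.

(∗) If $y,Y$ are positive pairs with $\tilde y\neq0$ and $\operatorname{sp}(Y)\le\operatorname{sp}(y)$, then $a=\bar Y/\bar y$ and $a'=\tilde Y/\tilde y$ satisfy $M_{a,a'}y=Y$ and $|a'|\le a$.

*Targets.* Let $B=8m(1+\eta)$, and take $\bar\delta\le\min\{1/2,\,1/\eta,\,\eta/(5B)\}$. We prescribe the interference-plus-noise levels of the listeners in layer $2t-1$ as
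$$J_t^+=1+\eta-2B\varepsilon,\qquad J_t^-=J_t^+-(\eta-4B\varepsilon)\delta_{t-1}.$$
Both lie in $[1,1+\eta]$. The reciprocals $r_t^\pm=1/J_t^\pm$ are distinct and satisfy
$$|r_t^+-r_t^-|\le\eta\delta_{t-1},\qquad\operatorname{sp}(r_t)\ge\frac{J_t^+-J_t^-}{J_t^+}\ge(\theta-4B\varepsilon)\delta_{t-1}. \tag{13}$$

Suppose that the labels are $\pm1$ and the powers are those in the statement. Since $N_{j+1}=\varepsilon N_j$, the prices and interference levels equal their targets provided that
$$M_{\beta_{t,i},\beta'_{t,i}}\,r_t=\pi_{t,i}-\mathbb 1\{i=0\}\,\varepsilon M_{\alpha_{t+1},\alpha'_{t+1}}r_{t+1}, \tag{14}$$
$$M_{\alpha_t,\alpha_t'}\,x_{t-1,0}=J_t-(1,1)-\varepsilon\sum_iM_{\beta_{t,i},\beta'_{t,i}}x_{t,i}. \tag{15}$$
The last term of (14) is absent for $t=H$. We solve (14) and then (15), for $t=H,H-1,\dots,1$ in turn. Write $\delta=\delta_{t-1}$, and note that $\delta_t\le\kappa\delta\le\sqrt m\,\delta$.

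*Solving (14).* Call its right-hand side $Y$. By the induction hypothesis and (13), the subtracted pair has entries in $[0,\eta\varepsilon]$ that differ by at most $\eta^2\varepsilon\delta_t$. By (8), $Y^\pm=1+O(\delta_t+\varepsilon)$, and these values lie in $[1/2,2]$ if $\bar\delta$ is small. Using (8) and then (11),
$$\operatorname{sp}(Y)\le\frac{|Y^+-Y^-|}{\min Y}\le\delta_t\Big(\frac1C+O(\delta_t+\varepsilon)\Big)\le\delta\Big(\theta-\frac KC(\delta+\varepsilon)+O(\delta+\varepsilon)\Big).$$
The implied constants do not depend on $K$. For $K$ large, (13) therefore gives $\operatorname{sp}(Y)\le\operatorname{sp}(r_t)$. By (∗), equation (14) has a solution with $|\beta_{t,i}'|\le\beta_{t,i}=\bar Y/\bar r_t\le2(1+\eta)$.

*Solving (15).* Call its right-hand side $Z$. The last pair in (15) has entries in $[0,B\varepsilon]$. Since $\sum_i|x^+_{t,i}-x^-_{t,i}|=\sqrt m\,\delta_t\le m\delta$, these entries differ by at most $B\varepsilon\delta$. Hence
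$$\eta-3B\varepsilon\le Z^+\le\eta-2B\varepsilon,\qquad(\eta-5B\varepsilon)\delta\le Z^+-Z^-\le(\eta-3B\varepsilon)\delta .$$
Thus $Z$ is positive and $1-\delta\le Z^-/Z^+\le1$, which gives $\operatorname{sp}(Z)\le\operatorname{sp}(x_{t-1,0})$. By (∗) and $\delta\le1/2$, equation (15) has a solution with
$$|\alpha_t'|\le\alpha_t=\frac{Z^++Z^-}{2-\delta}\le\eta-B\varepsilon\,\frac{4-5\delta}{2-\delta}\le\eta-B\varepsilon .$$

*First claim.* For arbitrary labels, all gains are nonnegative. The labels of each layer sum to zero and the leaders have power at most $1$. So the gains (9) contribute at most $\alpha_t\le\eta-B\varepsilon$ to the interference at a listener. Each gain (10) is at most $4(1+\eta)/N_{2t-1}$, and each cell has total power at most $2m$. So these gains contribute at most $B\varepsilon$, and the INR is at most $\eta$. The weights are equal and every cell has at most $m$ users.

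*Second claim.* By (14) and (15), each amplifying cell faces the prices of its state, and so it reproduces that state. Listeners face price $0$ and sources face price at most $\eta\varepsilon\le1$, so both respond with power $1$. The stated vector is therefore a fixed point of $\mathcal T$, and it is optimal by Theorem 1. ∎

### E. Proof of Theorem 2

*Upper bounds.* Let $D_k=d(\mathbf p(k),\mathbf p^\star)$. By (5), for $k\ge1$ we have $D_k\le C\log(1+\eta)$ and $D_{k+1}\le\kappa D_k$. This settles the cases $\kappa\ne1$.

For $\kappa=1$, the function $f$ of Appendix B has $Cf'(0)=1$, and $f''$ is continuous and negative. So $Cf(D)\le D-c_0D^2$ on $[0,C\log(1+\eta)]$ for some constant $c_0>0$. Then $1/D_{k+1}\ge1/D_k+c_0$ as long as the errors are nonzero, and $D_k=O(1/k)$.

The $O(\log L)$ bound follows from (6) with $W\le L$.

*The adversary.* Fix a deterministic $k$-round algorithm. Take $H=k+1$ and any parameters allowed by Lemma 3, and fix $\boldsymbol\sigma_0$. We show that for large enough $n$, the error is at least $\delta_H/4$ on some network.

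Write $\mathbf F=\mathbf F_0+\sum_{j=1}^{2H}\mathbf F_j$, where $\mathbf F_j$ collects the terms of (9) and (10) containing a product of labels of layers $j-1$ and $j$. A measurement vector $\mathbf y$ restricts to at most $m$ vectors in $\mathbb R^{N_j}$, one for each user index within a cell. Say that $\boldsymbol\sigma_j$ *avoids* $\mathbf y$ if it is orthogonal to all of them.

For $j\ge2$, each nonzero block of $\mathbf F_j$ is a multiple of an outer product of $\boldsymbol\sigma_{j-1}$ and $\boldsymbol\sigma_j$. Hence $\mathbf F_j\mathbf y=\mathbf F_j^\top\mathbf y=\mathbf 0$ if both of these avoid $\mathbf y$.

On receiving the $j$th measurement vector, $1\le j\le2k$, the adversary chooses $\boldsymbol\sigma_j$ to be a vertex of
$$\{\boldsymbol\sigma\in[-1,1]^{N_j}:\ \mathbf 1^\top\boldsymbol\sigma=0,\ \boldsymbol\sigma\text{ avoids all vectors received so far}\}.$$
This polytope contains $\mathbf 0$, so it has a vertex. The adversary answers using $\mathbf F_0+\dots+\mathbf F_j$. At the end, it chooses $\boldsymbol\sigma_{2k+1}$ and $\boldsymbol\sigma_{2k+2}$ by the same rule.

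For $i>j$, both $\boldsymbol\sigma_{i-1}$ and $\boldsymbol\sigma_i$ avoid the $j$th vector. So all the answers are correct for the final $\mathbf F$. They remain correct if $\boldsymbol\sigma_{2H}$ is negated. Both networks belong to $\mathcal N(m,\eta)$, and the algorithm gives the same output on both.

*Rounding.* Each polytope has at most $2km+1$ equality constraints. Hence $\boldsymbol\sigma_j$ has $\nu\le2km+1$ entries in $(-1,1)$. The sum of its other entries has absolute value at most $\nu$. That sum also has the parity of $\nu$, because $N_j$ is even. So the $\nu$ entries can be rounded to $\pm1$ while keeping the total zero. For the second network, use the same rounded labels with the last layer negated.

Over all layers, rounding changes only entries lying in $O(H^2)$ rows and columns of $\mathbf F$. By (9) and (10), every row and column has sum $O(1)$, both before and after rounding. Lemma 2 with $b=2m$ shows that, for each of the two networks, rounding changes the optimal solution by at most $K'H^2$ in $X$. Here $K'$ depends only on $m$ and $\eta$.

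Let $n$ be the smallest even integer that is at least $32K'H^2/\delta_H^2$. By (2), one of the $n$ leaders in the last layer has its optimal log-power changed by at most $\delta_H/4$ in both networks. By Lemma 3, its optimal powers in the two rounded networks are $1$ and $1-\delta_H$. Its optimal log-powers in the two unrounded networks therefore differ by at least $\delta_H/2$. Hence
$$E_k(m,\eta)\ge\delta_{k+1}/4 .$$

*Choice of parameters.* If $\kappa\le1$, take
$$\delta_0=\min\{\bar\delta,\kappa/(4K)\},\qquad\delta_t=\kappa\delta_{t-1}-2K\delta_{t-1}^2,\qquad\varepsilon\le\delta_H.$$
The sequence is positive and decreasing, so (11) holds.

For $\kappa<1$, we have $2K\delta_s/\kappa\le\kappa^s/2$. Therefore
$$\delta_t\ge\delta_0\kappa^t\prod_{s\ge0}(1-\kappa^s/2)=\Omega(\kappa^t).$$
For $\kappa=1$, we have $1/\delta_t\le1/\delta_{t-1}+4K$, and so $\delta_t=\Omega(1/t)$.

If $\kappa>1$, fix $\varepsilon\le\bar\delta$ with $\kappa-2K\varepsilon>1$, and take $\delta_t=\varepsilon$ for all $t$. Then (11) holds and the error is at least $\varepsilon/4$. The networks have at most $2mn\varepsilon^{-2H}=e^{O(k)}$ users. This gives the $\Omega(\log L)$ bound for every $\xi<\varepsilon/4$. ∎

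### F. Proof of Theorem 3

At any fixed power vector, the prices of two $\tau$-close networks agree within a factor $e^{2\tau}$. By Lemma 1, their maps $\mathcal T$ differ by at most $2C\tau$ in $d$. By (5), the distance $D$ between their optimal solutions satisfies $D\le\kappa D+2C\tau$. This proves the first claim.

For $\kappa>1$, fix $\varepsilon\le\bar\delta$ with $\rho=\kappa-2K\varepsilon>1$. Take $n=2$ and $\delta_t=\varepsilon\rho^{t-H}$, so that (11) holds. Compare a network whose labels are all $\pm1$ with the network obtained by negating every label, including $\boldsymbol\sigma_0$.

The products of labels are unchanged, so only the factors $x_{0,0}^{\sigma_0(c)}$ change. The two networks are therefore $\tau$-close with
$$\tau=-\log(1-\delta_0)\le2\varepsilon\rho^{-H}.$$
By Lemma 3, each leader in the last layer has optimal power $1$ in one network and $1-\varepsilon$ in the other. So we may take $\xi=\varepsilon$.

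The networks have at most $4m\varepsilon^{-2H}$ users. Choose the largest $H$ for which this number is at most $L$. For any fixed positive $c<\log\rho/(2\log(1/\varepsilon))$, we then have $\tau\le L^{-c}$ for all large $L$. ∎

### G. Proof of Corollary 1

Run the iteration on both networks, and let $\tau=L^{-c}$. By the triangle inequality and induction, the states after $k$ steps are within $k\Lambda\tau$ in $d$, or within $2k\Lambda\tau$ in $d_H$, according to the case in Definition 1. In either case their power parts are within $2k\Lambda\tau$ in $d_H$.

For two normalized power vectors, the smallest entrywise ratio is at most one and the largest is at least one. Hence $d\le d_H$ for such vectors. In all cases, the outputs are thus within $2k\Lambda\tau\le\xi/2$ in $d$. The optimal solutions are at least $\xi$ apart, so one output has error at least $\xi/4$. ∎
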